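# The Reach of an Oligarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well separated a clustering must be in order to appear somewhere in the dendrogram after an adversary adds $m$ points. The common linkage-based algorithms, which are equally fragile when the number of clusters is fixed, give very different answers.

The threshold is $m+1$ for single linkage, and exactly $F_{m+3}-1$ for complete linkage, where $F_j$ is the $j$th Fibonacci number. For average linkage it is $\Theta(m^{1.7402\ldots}\log m/\log\log m)$. When the clusters are much larger than the added set, it drops to $\Theta(m^{0.7767\ldots})$, below that of single linkage. Both exponents are roots of explicit equations.

Finally, the best threshold that any hierarchical algorithm achieves on arbitrary clusters is $m/\ln 4+O(1)$. A simple divisive method attains it.

## 1 Introduction

How many points does it take to remove a well-separated clustering from an entire dendrogram?

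Ackerman, Ben-David, Loker and Sabato [1] call a small set of influential added points an *oligarchy*. They show that single, average and complete linkage all admit oligarchies of size $k-1$, however well separated the data. Their oligarchy consists of distant points that use up $k-1$ of the $k$ available clusters. The original clustering is still in the dendrogram, a few merges further down, and a user who inspects the tree will find it.

An oligarchy that defeats this user has to work harder. It must keep a cluster divided until part of it has joined a different cluster. We call the largest separation that $m$ added points can overcome in this way their *reach*, and we determine it for all three algorithms.

Single linkage has the worst reputation for sensitivity to noise, but complete linkage is exponentially more fragile. Overcoming a separation of 1000 takes 1000 points under single linkage and 14 under complete linkage.

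Average linkage is the most delicate case, and our main subject. An adversary can attach points to a fragment of a cluster and drag it away, but only while those points prefer the fragment to one another. This constraint produces two different exponents. A small cluster can be pulled from two sides, and the reach is superlinear. The bulk of a large cluster stays put, and the reach is sublinear. So the sizes of the clusters decide whether average or single linkage has the better guarantee.

After reviewing earlier work and fixing notation, we state the results in Section 4. Section 5 treats single and complete linkage, Section 6 treats average linkage, and Section 7 gives the optimal algorithm.

## 2 Previous Work

Hennig [7] and Ackerman et al. [1] study the effect of added points on a single partition. Asking only that the target be a pruning of a tree is due to Balcan, Blum and Vempala [2]. In that model, Balcan, Liang and Gupta [3] show that the standard linkages fail when every point has one misleading neighbor. They also design an algorithm that recovers large clusters when given a bound on the noise. Other noise-tolerant hierarchical methods appear in [8, 9]. Biggio et al. [4, 5] devise heuristic attacks on single and complete linkage and evaluate them experimentally.

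Our value for single linkage is the familiar chaining effect, and is included for comparison. We know of no earlier determination of the other thresholds.

The closest technical work concerns the diameters of the clusters that linkage methods produce [6, 10]. Laber and Batista [10] bound the diameter of an average-linkage cluster by following the clusters that contain a fixed point. We follow the same chain, and we adapt one of their examples to obtain our logarithmic factor. Their argument compares distances with the final merge height. Our exponents come from the feedback between the two: dragging a fragment further permits higher merges, which drag it further still.

## 3 Notation and Definitions

A data set is a finite set with a symmetric distance $d$ that satisfies the triangle inequality. Copies of a point, at distance zero, are allowed. For sets $U,V$, we write $d(U,V)$ for the *average* of $d$ over $U\times V$.

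A *dendrogram* of $X$ is a rooted binary tree with leaf set $X$. Each node is identified with the set of leaves below it. A hierarchical algorithm maps data sets to dendrograms. Single, average and complete linkage start from singletons and repeatedly merge the two current sets for which the minimum, average or maximum distance, respectively, is smallest. That value is the *height* of the merge and of the new node. Leaves have height 0. For these three algorithms, heights never decrease during a run. Our results hold for any way of breaking ties.

As in [1], a clustering is *$\alpha$-separable* if every between-cluster distance exceeds $\alpha$ times every within-cluster distance.

**Definition 3.1 (Erasing).** *Let $C$ be a clustering of $Y$, and let $O$ be disjoint from $Y$. Then $O$* erases *$C$ with respect to an algorithm $\mathcal A$ if some cluster of $C$ is not of the form $V\cap Y$ for a node $V$ of $\mathcal A(Y\cup O)$.*

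**Definition 3.2 (Reach).** *The* reach *of $m$ points against $\mathcal A$ is the supremum of all $\alpha$ such that some $\alpha$-separable clustering is erased by a set of at most $m$ points. The* reach on large clusters *is the same supremum over clusterings in which every cluster has at least $32m$ points.*

In upper bounds we always rescale so that within-cluster distances are at most 1 and between-cluster distances exceed $\alpha$.

Suppose that $O$ erases $C$ under a linkage algorithm. The *critical merge* is the first merge whose result meets two clusters of $C$. We denote its height by $H$. Before it, a current set that meets a cluster $A\in C$ is called a *piece* of $A$, and lies in $A\cup O$. Since $C$ is erased, some cluster still has at least two pieces just before the critical merge.

## 4 Main Results

We begin with the two linkages that ignore the number of points in a set. Let $F_1=F_2=1$ and $F_{j+1}=F_j+F_{j-1}$.

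**Theorem 4.1.** *The reach of $m$ points is $m+1$ against single linkage and $F_{m+3}-1$ against complete linkage. The same values hold on large clusters.*

For $\nu\in\{1,2\}$, let $c_\nu$ be the unique positive root of
$$(1+c)^{1+c}=\nu^{c}\,(1+c+\nu).$$
Thus $c_1=0.7767\ldots$ and $c_2=1.7402\ldots$. The parameter $\nu$ counts the sides from which a cluster is pulled.

**Theorem 4.2.** *The reach of $m$ points against average linkage is*
$$\Theta\!\left(m^{c_2}\,\frac{\log m}{\log\log m}\right).$$
*On large clusters it is $\Theta(m^{c_1})$.*

All the lower bounds for large clusters hold with clusters as large as desired, so the constant 32 can be increased freely. Note that erasing refers to exact recovery: one misplaced point suffices. In the examples for Theorem 4.1, which lie on the real line, half of a cluster is misplaced. The examples for Theorem 4.2 use general metrics, and we do not determine the Euclidean exponents.

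It is natural to ask whether some other algorithm does much better on arbitrary clusters. Only a constant factor can be gained over single linkage.

**Theorem 4.3.** *The reach of $m$ points against any hierarchical algorithm is at least $m/\ln4$. There is a polynomial-time algorithm, with no parameters, against which it is at most $(m+15)/\ln 4$ for every $m$.*

*Proof of the lower bound.* Let $n=\lfloor m/2\rfloor+1$ and $X=\{\pm(2^{i/n}-1):0\le i\le n\}$. The root of any dendrogram of $X$ separates two neighboring points, say $0\le x<y$. Hence the clustering $\{\{x,y\},\{-1\}\}$ is erased by the other $2n-2\le m$ points. It is $\alpha$-separable for every $\alpha$ below
$$\frac{1+x}{y-x}=\frac1{2^{1/n}-1}\ge\frac n{\ln2}-\frac12>\frac m{\ln4}.\qquad\square$$

The algorithm is given in Section 7.

## 5 Methods that Ignore Multiplicity

The two lemmas of this section prove Theorem 4.1. Copying points does not affect single or complete linkage, so both examples extend to large clusters.

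**Lemma 5.1.** *The reach against single linkage is $m+1$.*

*Proof.* Some cluster has two pieces before the critical merge, so $H\le1$. Two different clusters are then joined by a simple path with steps at most 1 and interior points in $O$. Thus $\alpha<m+1$.

Conversely, take the clusters $\{-1,0\}$ and $\{(m+1)\lambda\}$, with $O=\{\lambda,2\lambda,\dots,m\lambda\}$, and let $\lambda\uparrow1$. $\square$

**Lemma 5.2.** *The reach against complete linkage is $F_{m+3}-1$.*

*Proof.* Let $A$ have at least two pieces just before the critical merge. Give each piece $P$ of $A$ the value $s(P)=1+\max_{x\in P}\min_{a\in A}d(x,a)$. The linkage between two pieces $P,Q$ is at most $s(P)+s(Q)-1$.

We claim that after $j$ merges of a piece of $A$ with a subset of $O$, the two largest values are at most $F_{j+2}$ and $F_{j+1}$. Initially all values are 1. Merging two pieces just removes the smaller of their values. While the claim holds for $j$, every merge has height at most $F_{j+3}-1$. A piece that absorbs a subset of $O$ therefore gets value at most $F_{j+3}$, and the others keep values at most $F_{j+2}$. This proves the claim. Since $j\le m$, we get $\alpha<H\le F_{m+3}-1$.

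Conversely, let $u_{-1}=u_0=0$ and $u_j=\lambda(u_{j-1}+u_{j-2}+1)$, with $\lambda<1$ close to 1. As $\lambda\uparrow1$, we have $u_j\to F_{j+2}-1$. Put $x_j=-u_j$ for odd $j$ and $x_j=1+u_j$ for even $j$. The clusters are $\{x_{-1},x_0\}=\{0,1\}$ and $\{x_{m+1}\}$, and $O=\{x_1,\dots,x_m\}$.

Suppose that the points with index below $j$ form two sets according to parity, and the rest are singletons. This holds for $j=1$. The linkage of $x_j$ to the set of its own parity is $u_j$. Every other linkage is larger:

- Between the two sets it is $u_j/\lambda$.
- Between singletons on the same side it is at least $u_{l+2}-u_l$ for some $l\ge j$, which is close to $u_{l+1}+1$.
- In the remaining cases it is at least $\min(u_{j+1},u_j+1)$.

So $x_j$ joins its own side. In the end $x_{m+1}$ joins one of $0,1$ before these two are merged. The separation is $u_{m+1}\to F_{m+3}-1$. $\square$

## 6 Average Linkage

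We first bound how far a piece can be dragged. We then prove the two upper bounds of Theorem 4.2, and construct oligarchies that match them.

When $c=c_\nu$, we write $\theta=\nu/(1+c)$ and $L=\ln(1/\theta)$. In both cases $0<L<1$, and the equation defining $c_\nu$ becomes
$$\theta^c(1+\theta)=1.\tag{1}$$

### 6.1 Dragging a piece

Fix a point $a$, and let $\{a\}=P_0\subset P_1\subset\dots\subset P_J$ be consecutive nodes containing it. Say that $P_j=P_{j-1}\cup S_j$ is formed at height $h_j$, and put $S_0=\{a\}$ and $h_0=0$. Cut $(0,|P_J|]$ into consecutive blocks of lengths $|S_0|,\dots,|S_J|$, each closed on the right. On block $j$, set $x(w)=d(a,S_j)$ and $h(w)=h_j$.

The first lemma expresses the fact that the sets $S_j$ did not merge with each other.

**Lemma 6.1.** *For $0<v<w\le|P_J|$,*
$$x(w)\le\frac1v\int_0^v x(y)\,dy+h(w)+\frac1v\int_v^w\big(h(w)-h(y)\big)\,dy.$$

*Proof.* Let $w$ lie in block $j$. For $y\le w$, put $D(y)=d(S_i,S_j)$ if $y$ lies in block $i<j$, and $D(y)=h_j$ if $y$ lies in block $j$. Since $d(P_{j-1},S_j)=h_j$, we have $\int_0^wD=w\,h(w)$.

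The triangle inequality gives $D(y)\ge x(w)-x(y)$. Also $D(y)\ge h(y)$. Indeed, when $S_i$ is about to be merged, $S_j$ is a union of other current sets, each at average distance at least $h_i$ from $S_i$. Use the first bound on $(0,v]$ and the second on $(v,w]$. $\square$

**Corollary 6.2.** *For every $q>1$, $d(a,P_J)\le h_J\,(q+\lceil\log_q|P_J|\rceil)$.*

*Proof.* Given $w$, take $v=w/q$, and choose $w'\le v$ at which $x$ is at least its mean over $(0,v]$. Then $x(w)\le x(w')+h_J+q(h(w)-h(w'))$. Repeat until the argument is at most 1, where $x=0$, and sum. $\square$

For finer bounds we take $v=\theta w$ and solve the resulting inequality. Define $\kappa(u)=0$ for $u<0$ and $\kappa(u)=(1-u)e^{-u}$ on $[0,L]$. Extend it continuously by $\kappa'(u)=\kappa(u-L)-\kappa(u)$ for $u>L$. For almost all $u>0$, then,
$$\kappa'(u)=\kappa(u-L)-\kappa(u)-e^{-u}\mathbf 1[u<L].\tag{2}$$
Since $(e^u\kappa(u))'=e^u\kappa(u-L)$ for $u>L$, induction over intervals of length $L$ gives $\theta(1-L)\le\kappa\le1$ on $[0,\infty)$. Taking Laplace transforms in (2), and then using (1),
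$$\hat\kappa(z)=\frac{z+\theta^{1+z}}{(1+z)(1+z-\theta^z)},\qquad \hat\kappa(c)=\frac1{1+c}.\tag{3}$$

Write $t_j=\ln|P_j|$ and $T=t_J$.

**Lemma 6.3.** *Let $\sigma\in\{0,1\}$. Put $\ell(t)=\sigma+h(e^t)$ on $(0,T]$, and $\ell(t)=0$ for $t\le0$. Let*
$$R(t)=\frac1\theta\int_0^\infty\kappa(u)\,\ell(t-u)\,du.$$
*Then $R$ is nondecreasing, and $d(a,P_j)\le R(t_j)$ for all $j$.*

*Proof.* Monotonicity holds because $\kappa\ge0$ and $\ell$ is nondecreasing.

Let $r(t)$ be the mean of $x$ over $(0,e^t]$. Then $r(t_j)=d(a,P_j)$, and $r'(t)+r(t)=x(e^t)$ almost everywhere. Apply Lemma 6.1 with $w=e^t$ and $v=\theta w$. Its right side only grows if a nonnegative nondecreasing function is added to $h$. Hence
$$r'(t)+r(t)-r(t-L)\le\frac1\theta\Big(\ell(t)-\int_0^Le^{-u}\ell(t-u)\,du\Big).$$
On the other hand,
$$\theta R'(t)=\ell(t)+\int_0^t\kappa'(u)\,\ell(t-u)\,du,\tag{4}$$
so by (2), $R$ satisfies the same relation with equality. The difference $D=r-R$ vanishes for $t\le0$ and satisfies $(e^tD(t))'\le e^tD(t-L)$. Induction over intervals of length $L$ gives $D\le0$. $\square$

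These bounds are useful for small pieces. Large pieces are controlled by the scarcity of added points. For $V\subseteq A\cup O$, let $\rho(V)$ be the mean of $\min_{a\in A}d(x,a)$ over $x\in V$. Call $V$ *anchored* if at least half of its points lie in $A$.

**Lemma 6.4.** *An anchored node $V$ of height at most $\eta$ satisfies $|V|\rho(V)\le4\eta|V\cap O|$.*

*Moreover, let $Q_0\subset Q_1\subset\cdots$ be consecutive pieces of $A$, with heights $\eta_0,\eta_1,\dots$ and $|Q_0|\ge2m$. Then there are $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i\le4m/|Q_0|$ such that $\rho(Q_j)\le\sum_{i\le j}\varepsilon_i\eta_i$ for all $j$.*

*Proof.* Suppose that an anchored node $U$ merges at height at most $\eta$ with a node $S\subseteq A\cup O$ that is not anchored. Then $\rho(S)\le d(S,U\cap A)\le2d(S,U)\le 2\eta$ and $|S|\le2|S\cap O|$. So
$$|S|\rho(S)\le4\eta|S\cap O|.\tag{5}$$
Every anchored internal node has an anchored child, so the first claim follows by induction. Consequently (5) also holds when $S$ is anchored.

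Each $Q_i$ is anchored. The second claim follows by summing, with $\varepsilon_i=4|(Q_i\setminus Q_{i-1})\cap O|/|Q_0|$ and $Q_{-1}=\emptyset$. $\square$

Two inequalities connect $\rho$ with the run of the algorithm. If $P,Q$ are distinct current pieces of one cluster and the next merge has height $\eta$, then
$$\eta\le d(P,Q)\le1+\rho(P)+\rho(Q).\tag{6}$$
If the critical merge joins $U$ and $U'$, with $\rho$ measured from their respective clusters, then
$$\alpha<H+\rho(U)+\rho(U').\tag{7}$$
Bound $\rho$ by Lemma 6.4 for a piece with at least $2m$ points, and by Corollary 6.2 with $q=2+\sqrt{\ln m}$ otherwise. This gives
$$\alpha=O(H\log m/\log\log m).\tag{8}$$

### 6.2 Large clusters

Here $c=c_1$. By (3), $\hat\kappa(c)=\theta$. Also $L=0.5748\ldots$, so $2(1-L)>c$.

**Proposition 6.5.** *If every cluster has at least $32m$ points, then $\alpha=O(m^{c_1})$.*

*Proof.* By (8) we may assume that $H>2$. Consider a cluster $A$ just before the first merge of height above 2. A piece with at most a $1/16$ fraction of its points in $O$ has $\rho\le1/2$, by Lemma 6.4. By (6), there is at most one such piece. The other pieces have at most $16m$ points in total.

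So one piece contains all but at most $16m$ points of $A$. Call it, and its successors, the *core*. Lemma 6.4 applies to the core with $\sum\varepsilon_i\le1/4$. From then on, every other piece has at most $17m$ points.

Let $P_J$ be a piece other than the core just before the critical merge. Follow its chain from a point $a\in P_J\cap A$, with $\sigma=0$. We may assume $J\ge1$. Whenever $h_j>2$, apply (6) to $P_{j-1}$ and the core. By Lemmas 6.3 and 6.4,
$$\ell(t)\le2+R(t)+\sum_i\varepsilon_i\eta_i\mathbf 1[t\ge\tau_i]\qquad(0<t\le T).$$
The sum runs over those $i$ with $\eta_i\le h_J$, and $\tau_i=\inf\{t>0:\ell(t)\ge\eta_i\}$.

Let $Z(t)=2e^{ct}\mathbf 1[t\ge0]$. For $t\ge0$,
$$Z(t)-\frac1\theta(\kappa*Z)(t)=\frac2\theta\int_t^\infty\kappa(u)e^{c(t-u)}du\ge\frac{2(1-L)}c\ge1.$$
Put $Z^*(t)=2Z(t)+\sum_i\varepsilon_i\eta_iZ(t-\tau_i)$. Then $\ell-Z^*\le\theta^{-1}\kappa*(\ell-Z^*)$ on $(0,T]$. Since $0\le\kappa\le1$, Gronwall's inequality, applied to the positive part, gives $\ell\le Z^*$.

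Let $M=\sup_{0<t\le T}\ell(t)e^{-ct}$. Then $\eta_i\le Me^{c\tau_i}$, so $M\le4+M/2$, that is, $M\le8$. Therefore
$$\rho(P_J)\le R(T)\le8e^{cT}\le B:=8(17m)^c.$$

Just before the critical merge, then, every core has $\rho\le H/4$ and every other piece has $\rho\le B$. Some cluster has two pieces, so (6) gives $H\le1+2B+H/4$. Now (7) gives $\alpha=O(B)$. $\square$

### 6.3 Arbitrary clusters

Here $c=c_2$, so $\theta=0.7298525\ldots$ and $L=0.3149127\ldots$.

The adversary may now drag two pieces, and may alternate between them in bursts. We show that bursts gain at most a constant factor over steady growth. If $\kappa$ were decreasing, this would follow from convexity. In fact $\kappa$ oscillates, and the next lemma shows that its initial decrease outweighs all later increases.

**Lemma 6.6.** *The function $\kappa'$ decays exponentially. If $E:(0,\infty)\to[0,\infty)$ is bounded, measurable and subadditive, then $\int_0^\infty u\,\kappa'(u)E(u)\,du\le0$.*

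*Proof.* By (2), $\kappa'(nL+t)=e^{-t}\pi_n(t)$ for $0<t<L$, where
$$\pi_0(t)=t-2,\qquad\pi_1(t)=1-\theta(1-L)-2t+t^2/2,$$
$$\pi_{n+1}(t)=\theta\,\pi_n(L)+\int_0^t\pi_n\qquad(n\ge1).$$
Each $\pi_{n+1}$ is monotone between the zeros of $\pi_n$. Evaluating the polynomials gives these rounded values.

| $n$ | $\pi_n(0)$ | interior extremum | $\pi_n(L)$ | zero in $(0,L)$ |
|---|---|---|---|---|
| 1 | 0.49999 | none | −0.08025 | 0.268 |
| 2 | −0.05857 | 0.00681 | 0.00491 | 0.180 |
| 3 | 0.00359 | −0.00076 | −0.00007 | 0.095 |
| 4 | −0.00005 | 0.00009 | −0.00001 | not needed |

For $u>L$ we have $\kappa'(u)=-\int_{u-L}^u\kappa'$. So the supremum of $|\kappa'|$ on each interval $(nL,nL+L)$ is at most $L$ times its supremum on the preceding one. In particular, $|\kappa'(nL+t)|\le10^{-4}L^{n-4}$ for $n\ge4$.

Now let $n\ge1$ and $s=t/n$. Average $E(L+s)\le E(v)+E(L+s-v)$ over $v\in[s,L]$ to get
$$E(nL+t)\le nE(L+s)\le\frac{2n}{L-s}\int_s^LE(v)\,dv.$$
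Define
$$q_n(t)=2n^2\,\frac{nL+t}{nL-t}\,e^{-t}\max(\pi_n(t),0),\qquad I_n(v)=\int_0^{\min(L,nv)}q_n(t)\,dt.$$
After exchanging the order of integration, it suffices to show that
$$\sum_{n\ge1}I_n(v)\le v(2-v)e^{-v}\qquad(0<v\le L).\tag{9}$$

The function $q_1$ vanishes for $t\ge0.27$. For $t\le0.27$ it is at most $1.1$, because $2\pi_1(t)\le1-4t+t^2$, $e^{-t}\le1/(1+t)$, and
$$1.1(L-t)(1+t)-(L+t)(1-4t+t^2)\ge0.031-0.5t+2.3t^2>0.$$
So the room left in (9) for $n\ge2$ is at least $v(2-v)e^{-v}-1.1\min(v,0.27)$. This function vanishes at 0, is concave on $[0,0.27]$, and increases on $[0.27,L]$. It exceeds $0.053$ at both $0.08$ and $0.27$. Hence it is at least $0.66v$ for $v\le0.08$, and at least $0.053$ for $v\ge0.08$.

The remaining terms are bounded as follows.

- We have $q_2\le24\cdot0.007$, and $q_2=0$ for $t\le0.16$. So $I_2\le0.027$, and $I_2(v)=0$ for $v\le0.08$.
- We have $q_3\le36\cdot0.004$, and $q_3=0$ for $t\ge0.1$. So $I_3(v)\le\min(0.44v,\,0.015)$.
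- For $n\ge4$ we have $q_n\le4n^2\,10^{-4}L^{n-4}$. So $\sum_{n\ge4}I_n(v)\le\min(0.06v,\,0.004)$.

Their total is at most $0.5v$ for $v\le0.08$, and at most $0.046$ for all $v$. This proves (9). $\square$

For $\eta>0$, let $P(\eta)$ be the last of $P_0,\dots,P_J$ whose height is below $\eta$.

**Lemma 6.7.** *There are absolute constants $b\in(0,\frac12)$ and $B_0$ such that every chain satisfies*
$$\int_0^\infty\frac{d(a,P(\eta))}{(1+\eta)^2}\,d\eta\le c\left(\tfrac12-b\right)\ln|P_J|+b\ln(1+h_J)+B_0.$$

*Proof.* Take $\sigma=1$ and $h_{J+1}=\infty$. By Lemma 6.3 and summation by parts, the left side is at most
$$\sum_{j=0}^JR(t_j)\Big(\frac1{1+h_j}-\frac1{1+h_{j+1}}\Big)=\int_0^T\frac{R'(t)}{\ell(t)}\,dt.$$
Let $g=\ln\ell$ on $(0,T]$. Extend it by $g(t)=ct$ for $t\le0$ and $g(t)=g(T)+c(t-T)$ for $t\ge T$. Then $g$ is nondecreasing. The slope $\xi_u(t)=(g(t)-g(t-u))/u$ is nonnegative, and equals $c$ for $t\notin(0,T+u)$. By (4),
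$$\theta\int_0^T\frac{R'}\ell=T+\int_0^\infty\kappa'(u)\Phi(u)\,du,\qquad\Phi(u)=\int_{\min(u,T)}^Te^{-u\xi_u(t)}dt.\tag{10}$$

We measure the departure from steady growth by
$$\varphi_u(\xi)=\int_c^\xi(\xi-y)e^{-uy}dy,\qquad E(u)=u\int_{\mathbb R}\varphi_u(\xi_u(t))\,dt.$$
Taylor's formula reads
$$e^{-u\xi}=e^{-uc}-ue^{-uc}(\xi-c)+u^2\varphi_u(\xi).\tag{11}$$
For $\xi\ge0$, the quantity $\varphi_u(\xi)$ is nonnegative, convex in $\xi$, and nonincreasing in $u$. Since $(u+v)\xi_{u+v}(t)=u\xi_u(t)+v\xi_v(t-u)$, it follows that
$$(u+v)\,\varphi_{u+v}(\xi_{u+v}(t))\le u\,\varphi_u(\xi_u(t))+v\,\varphi_v(\xi_v(t-u)).$$
So $E$ is subadditive. It is bounded by the total variation of $g(t)-ct$, because $u\varphi_u(\xi)\le|\xi-c|$.

Integrate (11), with $\xi=\xi_u(t)$, over $t\in(0,T+u)$. Since $\int(\xi_u-c)\,dt=g(T)-cT$,
$$\big|\Phi(u)-Te^{-uc}+ue^{-uc}(g(T)-cT)-uE(u)\big|\le2u.$$
Substitute this in (10). By Lemma 6.6, the term containing $E$ is at most 0, and the error contributes at most an absolute constant. Put
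$$\Lambda(z)=\frac{z\hat\kappa(z)}\theta=\frac1\theta\Big(1+\int_0^\infty\kappa'(u)e^{-zu}du\Big).$$
We obtain
$$\int_0^T\frac{R'}\ell\le\Lambda(c)\,T+\Lambda'(c)\,(g(T)-cT)+B_0.$$
Finally, $g(T)=\ln(1+h_J)$, while (1) and (3) give $\Lambda(c)=c/2$ and
$$b:=\Lambda'(c)=\frac c2\Big(\frac1{c(1+c)}-\frac L{c+\theta^{1+c}}\Big)=0.0557\ldots.\qquad\square$$

**Proposition 6.8.** *For arbitrary clusters, $H=O(m^{c_2})$. Hence, by (8), $\alpha=O(m^{c_2}\log m/\log\log m)$.*

*Proof.* Choose points $a,a'$ of one cluster that lie in different pieces just before the critical merge. For $0<\eta\le H$, let $P_\eta$ and $P'_\eta$ be their pieces just before the first merge of height at least $\eta$. By (6), $\eta-1\le\rho(P_\eta)+\rho(P'_\eta)$. Therefore
$$\ln(1+H)-2\le\int_0^H\frac{\rho(P_\eta)+\rho(P'_\eta)}{(1+\eta)^2}\,d\eta.$$

On the range where $|P_\eta|<2m$, use $\rho(P_\eta)\le d(a,P_\eta)$ and Lemma 6.7. On the range where $|P_\eta|\ge2m$, Lemma 6.4 bounds the contribution of $P_\eta$ by $\sum_i\varepsilon_i\eta_i/(1+\eta_i)\le2$. Treat $P'_\eta$ in the same way. This gives
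$$\ln(1+H)\le c(1-2b)\ln(2m)+2b\ln(1+H)+O(1).$$
Since $b<\frac12$, we get $\ln(1+H)\le c\ln m+O(1)$. $\square$

### 6.4 Matching oligarchies

Let $c=c_\nu$. On points $o=p_0,p_1,p_2,\dots$, define
$$d(p_i,p_j)=\max(j^c-i^c,\ \theta i^c)\qquad(i<j).$$
This is a metric. The first term satisfies the triangle inequality. For the second, consider a detour through $p_l$. If $l>i$, then $d(p_i,p_l)\ge\theta i^c$. If $l<i$, the detour has length at least $i^c-l^c+\theta l^c\ge\theta i^c$.

**Lemma 6.9.** *There is an $i_0\ge1$ such that for all $j>i_0$, the set $W_j=\{p_{i_0},\dots,p_{j-1}\}$ satisfies*
$$d(W_j,p_j)<\theta j^c<\nu\,d(o,W_j).$$

*Proof.* The two inequalities say that $\sum_{i=i_0}^{j-1}G(i/j)>0$ for
$$G(u)=\theta-\max(1-u^c,\theta u^c)\qquad\text{and}\qquad G(u)=\nu u^c-\theta.$$
Both functions have integral 0 over $[0,1]$. For the second, this is the definition of $\theta$. For the first, (1) shows that the maximum switches at $u=\theta$, and that its integral is $\theta+(\theta-\theta^{1+c}(1+\theta))/(1+c)=\theta$.

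Each $G$ is continuous and of bounded variation. It is negative on an interval $[0,u_*)$ and positive on $(u_*,1)$. If $i_0/j>u_*$, every term of the sum is positive. Otherwise the sum is at least
$$j\int_{i_0/j}^1G-\operatorname{Var}G=j\int_0^{i_0/j}(-G)-\operatorname{Var}G\ge i_0\delta-\operatorname{Var}G,$$
where $\delta=\inf_{0<u\le u_*}\frac1u\int_0^u(-G)>0$. Take $i_0$ large. $\square$

An *arm* is a copy of $\{p_{i_0},\dots,p_n\}$ with root $o$. To avoid ties, add $\epsilon(i+j)$ to each $d(p_i,p_j)$ with $i\ne j$. Choose $\epsilon>0$ small enough to preserve Lemma 6.9 for $j\le n+1$. Then $d(W_j,p_l)$ is strictly increasing in $l\ge j$.

**Proposition 6.10.** *The reach on large clusters is $\Omega(m^{c_1})$.*

*Proof.* Take $\nu=1$ and $n=i_0+m+1$. One cluster consists of $p_{i_0}$ and at least $32m$ copies of $o$. The other consists of at least $32m$ copies of $p_n$. The remaining $m$ points of the arm form $O$. The separation is $\Omega(m^{c_1})$.

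Copies merge first. Suppose that the current sets are $W_j$ and the sets located at $o,p_j,\dots,p_n$. The set closest to $W_j$ is the one at $p_j$, at distance below $\theta j^c$. Every pair not involving $W_j$ is at distance at least $\theta j^c$. So $W_j$ absorbs $p_j$. By induction, $p_{i_0}$ joins the copies of $p_n$ before it joins the copies of $o$. $\square$

**Proposition 6.11.** *The reach is $\Omega(m^{c_2}\log m/\log\log m)$.*

*Proof.* Take $\nu=2$ and $n=i_0+\lfloor m/4\rfloor$. Glue two arms and a half-line at $o$, measuring distances between the three parts through $o$. The point $o$ is not part of the data. Let $r=d(o,W_{n+1})$, which is $\Omega(m^{c_2})$ by Lemma 6.9.

On the half-line we place a variant of an example from [10]. Let $t$ be the largest integer with $(t+1)^t\le m/2$, and let $\lambda=r/(t+2)$. Moving toward $o$, place groups $G_0=\{z\},G_1,\dots,G_t$, each consisting of copies of one point. The gap from $G_{i-1}$ to $G_i$ is $i\lambda$, and the gap from $G_t$ to $o$ is $(t+1)\lambda$. Choose the sizes so that $D_i=G_0\cup\dots\cup G_i$ has $(t+1)^i$ points.

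If $d(D_{i-1},G_{i-1})<\lambda$, then $d(D_{i-1},G_i)<(i+1)\lambda$. This is less than every later gap. It also gives $d(D_i,G_i)=d(D_{i-1},G_i)/(t+1)<\lambda$. So the groups merge in order into $D_t$ before any of them meets an arm, and $d(o,D_t)<r$.

Consider the arms until $D_t$ meets one of them. We claim that each consists of an initial segment and loose singletons. Let $j$ be the least index of a loose point in either arm. By Lemma 6.9, a merge of height below $\theta j^c$ is available. Two loose points, a loose point and the opposite segment, and the two segments are all at distance at least $\theta j^c$. So any merge among the arms extends a segment by its next point. If no loose point remains, the arms are at distance $2r$, and each is closer than that to $D_t$.

Within an arm, the initial segment is the set closest to $D_t$. Hence $z$ joins the point $p_{i_0}$ of one arm before the two points $p_{i_0}$ are merged. Let these two points form one cluster, and let $\{z\}$ be the other. The remaining points, at most $m$ of them, erase this clustering. The first cluster has bounded diameter, while $d(o,z)=r(t+1)/2$ and $t=\Theta(\log m/\log\log m)$. $\square$

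Propositions 6.5, 6.8, 6.10 and 6.11 prove Theorem 4.2.

## 7 A Method that Minimizes Reach

The lower bound in Theorem 4.3 uses gaps proportional to the distance to the farthest point. This suggests measuring every gap on that scale.

Given a set $V$ with at least two points, proceed as follows. If $V$ has diameter zero, split it arbitrarily instead.

1. Compute $\operatorname{ecc}(x)=\max_{y\in V}d(x,y)$ for each $x\in V$.
2. Find a minimum spanning tree for the weights $w(x,y)=d(x,y)/\min(\operatorname{ecc}(x),\operatorname{ecc}(y))$.
3. Delete a heaviest edge, and recurse on the two components.

The following lemma completes the proof of Theorem 4.3.

**Lemma 7.1.** *If $m$ points erase an $\alpha$-separable clustering with respect to this algorithm, then $\alpha\le(m+15)/\ln4$.*

*Proof.* Let $A$ be a cluster that is not recovered, and let $V$ be the smallest node containing it. Then $V$ meets $t\ge2$ clusters, and its split separates two points $x,y\in A$. Every point of $V\cap Y$ has eccentricity above $\alpha$, so every within-cluster pair has weight at most $1/\alpha$.

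The deleted edge is a lightest edge across its cut. So every edge of the spanning tree has weight at most $w(x,y)\le1/\alpha$. Eccentricities differ by at most a factor of 2, so every such edge has length at most $2d(x,y)\le2$.

Follow a tree path from one cluster to another. The distance to the nearest point of the first cluster rises from 0 to above $\alpha$, in steps of at most 2. So it lies in $(0,\alpha/2)$ at no fewer than $\alpha/4-1$ points. These points belong to $O$, and different clusters yield disjoint sets of them. Thus $m\ge t(\alpha/4-1)$. If $t\ge6$, this gives $\alpha\le(m+6)/1.5$, which suffices.

Now let $t\le5$. Connect the points of each cluster in $V$ by a star. Extend this forest to a spanning tree of $V$ using edges of the minimum spanning tree. Every edge of the new tree has weight at most $1/\alpha$. A path in it uses at most three vertices of each star, so it has at most $m+14$ edges.

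Take a path of greatest total length $D$, and identify it with $[0,D]$. By maximality, a vertex at position $s$ has eccentricity at most $\max(s,D-s)$. Consider
$$\int_0^D\frac{ds}{\max(s,D-s)}=\ln4.$$
Each edge contributes at most $1/\alpha$, except that an edge with $D/2$ in its interior contributes at most $2/\alpha$. Hence $\ln4\le(m+15)/\alpha$. $\square$
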